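# Sharp Spectral Thresholds with Limited Information for the Binary Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Main Results · 3 Eigenvalue Separation · 4 Strong Consistency · 5 Limits of Local Matrices · 6 The Combinatorial Laplacian · 7 Conclusion · References

## 1 Introduction

Data about group interactions are often stored only as pair counts. A co-authorship table, for example, records how many papers two people share and forgets the papers themselves. The standard way to find communities in such a table is to turn it into a matrix and read off the signs of an eigenvector.

Li [Li24] studied this method for the combinatorial Laplacian of the uniform binary hypergraph stochastic block model, and stated that it recovers every label above the min-bisection threshold. That thesis asks for an extension to non-uniform hypergraphs. It also asks whether a spectral algorithm can succeed between the min-bisection threshold and the information-theoretic one.

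We address both questions. We find the best threshold attainable, with a spectral gap and a margin, by any locally defined symmetric $n\times n$ matrix. We then pass it, and reach the information-theoretic threshold, with one eigenvector of a larger matrix built from the pair counts. We also determine the threshold of the Laplacian itself, which corrects the theorem of [Li24].

### 1.1 Hypergraphs and Their Matrices

Fix a finite set $\mathcal M\subset\{2,3,\dots\}$ with largest element $\bar m$. A hypergraph $H=([n],E)$ has hyperedges $e\subset[n]$ with $|e|\in\mathcal M$.

**Definition 1.1.** *(Adjacency matrix and Laplacian)* For $i\ne j$, let $(A_m)_{ij}$ count the hyperedges of size $m$ that contain $i$ and $j$, and set $(A_m)_{ii}=0$. Put $A=\sum_mA_m$, $D=\operatorname{diag}(A\mathbb 1)$ and $L=D-A$.

Distances are measured in the graph $\{ij:A_{ij}>0\}$. The ball $\mathcal N_r(v)$ is the sub-hypergraph, rooted at $v$, of all hyperedges that contain a vertex at distance less than $r$ from $v$.

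**Definition 1.2.** *(Local rule)* An $r$-local rule assigns a real symmetric $n\times n$ matrix $M(H)$ to each hypergraph on $[n]$. The entry $M_{ij}$ is zero if $\operatorname{dist}(i,j)>r$, and otherwise depends only on the isomorphism type of $(\mathcal N_r(i),i,j)$. The rule may depend arbitrarily on $n$ and on the model parameters.

Examples include $A$, $L$, the normalized Laplacian, motif-weighted matrices, and polynomials of bounded degree in these.

### 1.2 Non-uniform HSBM and Its Thresholds

**Definition 1.3.** *(Binary non-uniform HSBM)* Fix constants $a_m>b_m>0$ for $m\in\mathcal M$, and write $\ell=\log n$. Let $\sigma\in\{\pm1\}^n$ be uniform subject to $\mathbb 1^\top\sigma=0$. Each set $e$ of size $m\in\mathcal M$ is a hyperedge independently with probability $p_e$. Here $p_e=a_m\ell/\binom{n-1}{m-1}$ if $\sigma$ is constant on $e$, and $p_e=b_m\ell/\binom{n-1}{m-1}$ otherwise.

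An algorithm *succeeds* if it outputs $\pm\sigma$. Strong consistency means success with probability $1-o(1)$.

**Definition 1.4.** *(Patterns and scores)* A pattern is a vector $\tau\in\{\pm1\}^{m-1}$ with $m\in\mathcal M$. Its rate is $\rho(\tau)=2^{1-m}a_m$ if all its entries are $+1$, and $\rho(\tau)=2^{1-m}b_m$ otherwise. A score is a real function $g$ of patterns that is invariant under permuting coordinates. For $v\in e$, write $\tau_v(e)=(\sigma_v\sigma_j)_{j\in e\setminus v}$. Set
$$X_v(g)=\sum_{e\in E,\ e\ni v}g(\tau_v(e)),\qquad \Psi(g)=\sum_\tau\rho(\tau)\big(1-e^{-g(\tau)}\big).$$

Let $d(\tau)=m-1$ be the length of $\tau$, and let $s_k(\tau)$ be its $k$-th elementary symmetric polynomial. Then $X_v(d)=D_{vv}$ and $X_v(s_1)=\sigma_v(A\sigma)_v$. For odd $K$ and real weights $w=(w_{m,k})$, let
$$g_w(\tau)=\sum_{k\le \min(K,m-1),\ k\text{ odd}}w_{m,k}\,s_k(\tau).$$

**Definition 1.5.** *(Thresholds)* With $\beta=\sum_m(m-1)b_m$, define
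$$I=\max_{t\ge0}\Psi(ts_1),\qquad J=\max_{t\ge0}\,[\Psi(td)-t\beta],\qquad I_K=\max_w\Psi(g_w),$$
$$\mathbb D_{GH}=\sum_m2^{1-m}\big(\sqrt{a_m}-\sqrt{b_m}\big)^2 .$$

The maximum over $w$ exists because $g_w$ is odd and $\rho>0$. The quantity $I$ is the min-bisection exponent of [KBG18, GJ23, Li24, Wan23]. For $K=1$, we denote the optimal weights by $t_m>0$. By strict concavity, $I=I_1$ exactly when the $t_m$ all coincide, as they do in the uniform case.

**Lemma 1.6.** *We have $I\le I_1\le I_3\le\dots\le\mathbb D_{GH}$, and $I_K=\mathbb D_{GH}$ for odd $K\ge\bar m-2$. If $\bar m\ge4$, then $I_1<I_3$.*

*Proof.* For odd $g$, the pair $\{\tau,-\tau\}$ contributes at most $(\sqrt{\rho(\tau)}-\sqrt{\rho(-\tau)})^2$ to $\Psi(g)$. Equality holds for $g(\tau)=\frac12\log(\rho(\tau)/\rho(-\tau))$, and these bounds sum to $\mathbb D_{GH}$. Since
$$2\sum_{k\text{ odd}}s_k(\tau)=\prod_i(1+\tau_i)-\prod_i(1-\tau_i),$$
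this optimal score is $g_w$ with $w_{m,k}=2^{1-m}\log(a_m/b_m)$ once $K\ge\bar m-2$.

For a nonempty set $T$ of coordinates,
$$2^{m-1}\sum_{\tau\in\{\pm1\}^{m-1}}\rho(\tau)e^{-ts_1(\tau)}\prod_{i\in T}\tau_i=(a_m-b_m)e^{-(m-1)t}+b_m(2\cosh t)^{m-1}(-\tanh t)^{|T|}.\tag{1}$$
At $t=t_m$ this vanishes for $|T|=1$, by optimality. It is therefore positive for $|T|=3$, so increasing $w_{m,3}$ from zero increases $\Psi$ when $m\ge4$. □

### 1.3 Recent Works

With the whole hypergraph available, the threshold for strong consistency is $\mathbb D_{GH}=1$ [KBG18, DW23, Wan23]. We use the converse in the form of [Wan23, Theorem 3.1]: if $\mathbb D_{GH}<1$, every algorithm fails with probability $1-o(1)$. The efficient methods that reach this threshold in [ZT21, DW23, Wan23, WPW+23] refine an initial partition.

Bresler, Guo and Polyanskiy [BGP24] showed that in the uniform model $H$ can be reconstructed from $A$. So $A$ loses no information there, and the refinement methods apply. See [MG26] for reconstruction with several hyperedge sizes. The remaining question concerns the power of eigenvectors.

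For graphs, the signs of one eigenvector are optimal [AFWZ20, DLS21]. For hypergraphs, Gaudio and Joshi [GJ23] proved that the second eigenvector of $A$ succeeds when $I>1$. Wang [Wan23] extended this to the non-uniform model and to the normalized Laplacian, and asked whether a one-stage algorithm can succeed when $I<1<\mathbb D_{GH}$. Wang also considered a reweighting of $A$ that depends on the labels. In censored graph models, [DGMS22] proved that one encoding matrix can be suboptimal while two are optimal.

We borrow several ideas. Reading hyperedges from cliques comes from [BGP24]. The leave-one-out argument follows [ZB18, AFWZ20, DLS21, GJ23]. Indexing a matrix by tuples is in the spirit of the Kikuchi hierarchy [WEM19], and allowing linear combinations of eigenvectors of several matrices follows [DGMS22]. That small degrees can obstruct the unnormalized Laplacian is known in another setting from [LBB08].

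### 1.4 Notations

We condition on $\sigma$ throughout, and "w.h.p." means with probability $1-o(1)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean or spectral. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $\mathbf e_v$ is a coordinate vector. Eigenvalues are ordered $\lambda_1\le\lambda_2\le\cdots$. We put
$$\gamma_m=b_m+2^{1-m}(a_m-b_m),\qquad\theta=\sum_m(m-1)(\gamma_m-b_m).$$

We often use the following *residual bound*. Suppose $M$ is symmetric, $y\ne0$ and $\|(M-\lambda)y\|\le\varepsilon$. Then $M$ has an eigenvalue within $\varepsilon/\|y\|$ of $\lambda$. Moreover, the projection of $y$ onto the eigenvectors with eigenvalues at distance at least $\delta$ from $\lambda$ has norm at most $\varepsilon/\delta$.

## 2 Main Results

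Fix an odd $K$. For $T\subset[n]$ of odd size at most $K$, let $\chi_T\in\mathbb R^{[n]^K}$ be the uniform probability vector on the tuples in $T^K$ in which every element of $T$ occurs an odd number of times. Thus $\langle\chi_T,\sigma^{\otimes K}\rangle=\prod_{j\in T}\sigma_j$.

> **Algorithm 1** Spectral clustering at level $K$
>
> **Input:** the matrix $A$, and weights $w$ attaining $I_K$.
>
> 1. Let $\hat E$ be the set of maximal cliques of $\{ij:A_{ij}>0\}$ whose size is in $\mathcal M$.
> 2. Form the $n\times n^K$ matrix $B_K$ whose row $v$ is
> $$\sum_{e\in\hat E,\ e\ni v}\ \ \sum_{T\subset e\setminus v,\ |T|\le K,\ |T|\text{ odd}}w_{|e|,|T|}\,\chi_T^\top .$$
> 3. Put $\mathcal A_1=B_1$, and $\mathcal A_K=\begin{pmatrix}0&B_K\\B_K^\top&A^{\otimes K}\end{pmatrix}$ for $K\ge3$.
> 4. Take an eigenvector for the $2^K$-th largest eigenvalue of $\mathcal A_K$, counted with multiplicity. Output the signs of its first $n$ entries.

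The matrix has polynomial size. Its entries are local counts in $A$ and involve no preliminary estimate of the labels.

**Theorem 2.1.** *Algorithm 1 succeeds w.h.p. if $I_K>1$ and fails w.h.p. if $I_K<1$. In particular, for $K\ge\bar m-2$ it is strongly consistent whenever $\mathbb D_{GH}>1$.*

In the $m$-uniform model with $K\ge m-2$, the optimal weights are all equal. The proof is unchanged if they are set to $1$, so $a_m$ and $b_m$ need not be known.

Our second result shows that level $1$ is optimal among all local $n\times n$ matrices. Call $x$ a *$\delta$-separated eigenvector* of $M$ if $\|M\|\le1$, $\|x\|=\sqrt n$, and the eigenvalue of $x$ is simple and at distance at least $\delta$ from all the others.

**Theorem 2.2.** *Suppose $I_1<1$. Fix $q\in\mathbb N$ and $\delta>0$, let $r=\lceil(\log n)^{1/3}\rceil$, and let $M_1,\dots,M_q$ be any $r$-local rules. Then w.h.p., for all $\delta$-separated eigenvectors $x^s$ of $M_s(H)$ and all $\alpha_0,\dots,\alpha_q\in[-1,1]$,*
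$$\min_v\ \sigma_v\Big(\alpha_0+\sum_{s=1}^q\alpha_sx^s_v\Big)<e^{-r}.$$

The rules may see the hyperedges, and the coefficients may depend on $\sigma$. The guarantees in [AFWZ20, DLS21, GJ23, Wan23] come with a constant relative gap and a constant margin, whereas $e^{-r}$ is smaller than every power of $1/\log n$.

The condition $I_1<1$ is sharp. When $I_1>1$, Lemmas 3.1, 3.4 and 4.2 show that the $2$-local matrix $B_1/(C\ell)$ has a separated eigenvector with constant margin. By Lemma 1.6, level $3$ passes this barrier whenever $\bar m\ge4$.

The last result concerns the algorithm of [Li24], which outputs the signs of an eigenvector for $\lambda_2(L)$.

**Theorem 2.3.** *The Laplacian algorithm succeeds w.h.p. if $\min(I,J)>1$. It fails w.h.p. if $J<1$, and also if $I<1<J$.*

**Remark 2.4.** The condition $J>1$ is missing from [Li24]. In the uniform model, $J=\gamma_m-b_m-b_m\log(\gamma_m/b_m)$. For $(m,a_m,b_m)=(3,25,8)$ we get $I\approx1.18$ and $J\approx0.84$, so the Laplacian fails above the min-bisection threshold. The error is in the proof of [Li24, Lemma 3.3]. The quantity $f(\xi^*)$ there equals $J-1$, and the final inequality is false for $m\ge3$ and $a_m/b_m$ near $1$.

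**Remark 2.5.** The thresholds can differ exponentially in $m$. In the uniform model, a second-order expansion as $a_m/b_m\to1$ gives $J:I:\mathbb D_{GH}\to1:(m-1):2^{m-2}$.

## 3 Eigenvalue Separation

We treat three matrices $M=\Delta-W$ together, with $(\Delta,W)$ equal to $(0,A)$, $(0,B_1)$ or $(D,A)$. In the third case we assume $J>1$. Let $H^{(v)}$ be $H$ with the hyperedges at $v$ deleted, and let $M^{(v)}$ be the corresponding matrix of $H^{(v)}$. In the third case we reset its $(v,v)$ entry to $(\beta+\theta)\ell$.

**Lemma 3.1.** *There is a deterministic $\lambda^*$ such that w.h.p. the following hold for every $M'\in\{M,M^{(1)},\dots,M^{(n)}\}$.*

*(i) $\lambda_2(M')=\lambda^*+O(\sqrt\ell)$, and all other eigenvalues are at distance at least $c\ell$ from it.*

*(ii) The corresponding eigenvector $x'$, with $\|x'\|=\sqrt n$ and $\langle x',\sigma\rangle\ge0$, satisfies $\|x'-\sigma\|\le C\sqrt{n/\ell}$.*

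*Moreover, $c\ell\le\Delta_{vv}-\lambda_2(M)\le C\ell$ for all $v$.*

The next two subsections prepare the proof, and their lemmas are used again later.

### 3.1 Extreme Values of Scores

**Lemma 3.2.** *For a fixed score $g$ and $y\in\mathbb R$, we have $\mathbb P(X_v(g)\le y\ell)\le n^{y-\Psi(g)+o(1)}$.*

*Proof.* For any score $f$,
$$\sum_{e\ni v}p_ef(\tau_v(e))=\ell\sum_\tau\rho(\tau)f(\tau)+O(\ell/n).\tag{2}$$
By independence, $\mathbb Ee^{-X_v(g)}\le n^{-\Psi(g)+o(1)}$. Now apply Markov's inequality. □

To produce unusual vertices, we plant them. For a score $h$, an *$h$-star* $\mathsf s$ has a uniformly random centre $v$, and contains each possible hyperedge $e\ni v$ independently with probability $p_e\exp(-h(\tau_v(e)))$. It is independent of $H$. We obtain $H\oplus\mathsf s$ by replacing the hyperedges of $H$ at $v$ with those of $\mathsf s$.

**Lemma 3.3.** *(Planting) If $\mathrm{KL}(h):=\sum_\tau\rho\,(1-e^{-h}-he^{-h})<1$, then the laws of $H\oplus\mathsf s$ and $H$ are within total variation $O(n^{-c})$.*

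*Proof.* The likelihood ratio is $\frac1n\sum_v\Lambda_v$, where $\Lambda_v$ is the product of the Bernoulli likelihood ratios of the sets $e\ni v$. By (2), for fixed $\alpha>0$,
$$\mathbb E\Lambda_v^{1+\alpha}=n^{F(\alpha)+o(1)},\qquad F(\alpha)=\sum_\tau\rho\,\big(e^{-(1+\alpha)h}-(1+\alpha)e^{-h}+\alpha\big).$$
Since $F(0)=0$ and $F'(0)=\mathrm{KL}(h)<1$, there are $\alpha,\varepsilon>0$ with $F(\alpha)<\alpha(1-\varepsilon)$. Hence $\Lambda'_v=\Lambda_v\mathbb 1\{\Lambda_v\le n^{1-\varepsilon}\}$ satisfies $\mathbb E(\Lambda_v-\Lambda_v')\le n^{-c}$ and $\mathbb E(\Lambda_v')^2\le n^{1-\varepsilon}$. For $u\ne v$,
$$\mathbb E\Lambda'_u\Lambda'_v\le\mathbb E\Lambda_u\Lambda_v=\prod_{e\ni u,v}(1+O(p_e))=1+O(\ell/n).$$
So $\frac1n\sum_v\Lambda_v'$ has variance $O(n^{-c})$, and $\mathbb E|\frac1n\sum_v\Lambda_v-1|=O(n^{-c/2})$. □

**Lemma 3.4.** *Let $g\ne0$ be a score and $\psi(t)=\Psi(tg)$.*

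*(i) If $\psi(t)-t\psi'(t)<1$, then w.h.p. $\min_vX_v(g)\le(\psi'(t)+o(1))\ell$.*

*(ii) Suppose $\psi$ is maximal at $t=1$. If $\Psi(g)>1$, then w.h.p. $\min_vX_v(g)\ge c\ell$. If $\Psi(g)<1$, then w.h.p. $\min_vX_v(g)\le-c\ell$ and $\max_vX_v(g)\ge c\ell$.*

*Proof.* We have $\mathrm{KL}(tg)=\psi(t)-t\psi'(t)$. At the centre of a $tg$-star, $X_v(g)$ has mean $\psi'(t)\ell+o(1)$ and variance $O(\ell)$. Lemma 3.3 gives (i).

The first claim of (ii) follows from Lemma 3.2 and a union bound. For the second, $\psi$ is strictly concave with $\psi'(1)=0$. Apply (i) with $t$ slightly above $1$ to bound the minimum. Since $\psi'(0)>0$, Chebyshev's inequality at one vertex bounds the maximum. □

### 3.2 Norms and Local Structure

**Lemma 3.5.** *W.h.p. the following hold.*

*(i) $\max_vD_{vv}\le C\ell$.*

*(ii) $\big\|A_m-\frac{(m-1)\ell}{n}\big(\gamma_m\mathbb 1\mathbb 1^\top+(\gamma_m-b_m)\sigma\sigma^\top\big)\big\|\le C\sqrt\ell$ for each $m$.*

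*(iii) $A_{ij}\le2$ and $(A^2)_{ij}\le2\bar m$ for all $i\ne j$.*

*(iv) Every vertex lies in at most $C$ members of $E\triangle\hat E$. The same is true in every $H^{(v)}$.*

*Proof.* Part (i) is a Chernoff bound. For (ii) we use the following result of [DW23], restated as [Li24, Lemma 3.5]; see also [LKC20]. If $m$-hyperedges appear independently and their largest probability is $a\log n/\binom{n-1}{m-1}$, with $a>0$ fixed, then $\|A_m-\mathbb EA_m\|\le C\sqrt{\log n}$ with probability $1-O(n^{-10})$. The rank-two matrix in (ii) differs from $\mathbb EA_m$ by $O(\ell/n)$ in norm.

For the rest, consider cycles in the vertex–hyperedge incidence graph. A connected sub-hypergraph with two distinct cycles has at most $\sum_e(|e|-1)-1$ vertices. So the expected number of these with at most six hyperedges is $O(\ell^6/n)$. Assume there are none. This property passes to each $H^{(v)}$.

Then two vertices are joined by at most two incidence paths that use at most two hyperedges. This gives $A_{ij}\le2$. It also shows that at most two ordered pairs of hyperedges contribute to $(A^2)_{ij}$, each by at most $\bar m$.

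Call a hyperedge *irregular* if it lies on a cycle with at most three hyperedges, and *regular* otherwise. All irregular hyperedges at $v$ lie on the same such cycle, so there are at most three of them.

A clique that contains two vertices $i,j$ of a regular hyperedge $e$ is contained in $e$. Indeed, a vertex outside $e$ adjacent to both $i$ and $j$ would put $e$ on a cycle with two or three hyperedges. Hence regular hyperedges are maximal cliques, and any other maximal clique of size at least two at $v$ lies in the union of the irregular hyperedges at $v$. That union has at most $2^{3\bar m}$ subsets, which proves (iv). □

### 3.3 Bounds for $\lambda_2$ and $\lambda_3$

*Proof of Lemma 3.1.* Write $M'=\Delta'-W'$. By Lemma 3.5(iv), the symmetric matrix $B_1-\sum_mt_mA_m$ has bounded absolute row sums, in $H$ and in each $H^{(v)}$. Deleting the hyperedges at $v$ changes row and column $v$ of $A_m$ by a vector of norm at most $\sqrt{2D_{vv}}$. It changes the rest by a matrix with absolute row sums at most $2\bar m$. So Lemma 3.5(ii) gives
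$$\|W'-W^*\|\le C\sqrt\ell,\qquad W^*=\tfrac1n\big(\mu_1^*\mathbb 1\mathbb 1^\top+\mu_2^*\sigma\sigma^\top\big),\tag{3}$$
where $\mu_2^*$ and $\mu_1^*-\mu_2^*$ are positive constant multiples of $\ell$. For $W=A$ we have $\mu_1^*=(\beta+\theta)\ell$ and $\mu_2^*=\theta\ell$.

Let $\bar\Delta=0$ in the first two cases and $\bar\Delta=\mu_1^*$ in the third. Since $D\mathbb 1=A\mathbb 1$, (3) implies
$$\|(\Delta'-\bar\Delta)\sigma\|=\|(\Delta'-\bar\Delta)\mathbb 1\|\le C\sqrt{n\ell}.$$
With $\lambda^*=\bar\Delta-\mu_2^*$, we obtain
$$\|(M'-\bar\Delta+\mu_1^*)\mathbb 1\|+\|(M'-\lambda^*)\sigma\|\le C\sqrt{n\ell}.\tag{4}$$
Thus $M'$ has eigenvalues within $C\sqrt\ell$ of both $\bar\Delta-\mu_1^*$ and $\lambda^*$.

Next, $\min_j\Delta'_{jj}\ge\lambda^*+c\ell$. This is immediate in the first two cases. In the third, $\lambda^*=\beta\ell$, and the bound follows from $J>1$ and Lemma 3.2 with $g=td$, because deletion changes the other degrees by $O(1)$. Since $W^*$ has rank two, Weyl's inequality gives
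$$\lambda_3(M')\ge\min_j\Delta'_{jj}-C\sqrt\ell .$$
This proves (i), and the final assertion follows using Lemma 3.5(i). The residual bound applied to (4) proves (ii). □

## 4 Strong Consistency

### 4.1 Sketch of Proof

The second eigenvector $x$ of $A$ is close to $\sigma$ on most neighbours of every vertex. For $K\ge3$, the chosen eigenvector of $\mathcal A_K$ has vertex block close to a multiple of $B_Kx^{\otimes K}$. The eigenvector equation therefore evaluates a polynomial of degree $K$ in the neighbouring labels. At the top level this polynomial is proportional to the likelihood score used by refinement algorithms. The following lemmas make this precise.

**Lemma 4.1.** *Let $x$ be the eigenvector of $M$ in Lemma 3.1. W.h.p.,*
$$\|x\|_\infty\le C,\qquad\max_v\sum_jA_{vj}|x_j-\sigma_j|\le C\ell/\log\ell .$$

**Lemma 4.2.** *W.h.p. the eigenvalue in Algorithm 1 is simple, and its eigenvector can be scaled so that the first $n$ entries $z_v$ satisfy*
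$$\max_v|\sigma_vz_v-X_v(g_w)|=o(\ell).$$

### 4.2 Proof

*Proof of Theorem 2.1.* The function $t\mapsto\Psi(tg_w)$ is maximal at $t=1$, with value $I_K$. Combine Lemma 4.2 with Lemma 3.4(ii), and use Lemma 1.6 for the last statement. □

*Proof of Lemma 4.1.* Let $x^{(v)}$ be the eigenvector of $M^{(v)}$, chosen as a function of $H^{(v)}$. By Lemma 3.5, row $v$ of $M-M^{(v)}$ has absolute sum $O(\ell)$, and every other row has absolute sum $O(1)$. Only the $O(\ell^2)$ rows within distance two of $v$ can be nonzero. For $B_1$ this holds because the maximal cliques at a vertex are determined by the graph induced on it and its neighbours.

Hence $\|(M-M^{(v)})x\|\le C\ell\|x\|_\infty$. Lemma 3.1 and the residual bound give
$$\|x-x^{(v)}\|\le C\|x\|_\infty.\tag{5}$$
Since $\|x\|_\infty\ge1$, we also have $\|x^{(v)}-\sigma\|_\infty\le C\|x\|_\infty$.

The set $Z_v=\{j:|x_j^{(v)}-\sigma_j|>\ell^{-1/4}\}$ has size at most $Cn/\sqrt\ell$, by Lemma 3.1(ii). Condition on any $H^{(v)}$ for which this size bound holds. The number of hyperedges $e\ni v$ such that $e\setminus v$ meets $Z_v$ is a sum of independent Bernoulli variables with mean at most $C\sqrt\ell$. It exceeds $y=5\ell/\log\ell$ with probability at most $(eC\sqrt\ell/y)^y\le n^{-2}$.

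So w.h.p., for every $v$,
$$\sum_jA_{vj}|x_j-\sigma_j|\le\|A_{v\cdot}\|\,\|x-x^{(v)}\|+C\ell^{3/4}+\frac{C\ell}{\log\ell}\|x\|_\infty\le\frac{C\ell}{\log\ell}\|x\|_\infty .$$
Here we used (5) and $\|A_{v\cdot}\|\le C\sqrt\ell$.

Finally, $(\Delta_{vv}-\lambda_2(M))x_v=(Wx)_v$, and $0\le W\le CA$ entrywise. Thus $\|x\|_\infty\le C+C\|x\|_\infty/\log\ell$, and both claims follow. □

*Proof of Lemma 4.2.* Write $B=B_K$. Take $x$ from Lemma 4.1, with $M=-B_1$ if $K=1$ and $M=-A$ if $K\ge3$. As $\|x\|_\infty\le C$,
$$\Big|\langle\chi_T,x^{\otimes K}\rangle-\prod_{j\in T}\sigma_j\Big|\le C\sum_{j\in T}|x_j-\sigma_j|.$$
For odd $|T|$ we have $\sigma_v\prod_{j\in T}\sigma_j=\prod_{j\in T}(\sigma_v\sigma_j)$. So Lemmas 3.5(iv) and 4.1 give, uniformly in $v$,
$$\sigma_v(Bx^{\otimes K})_v=X_v(g_w)+o(\ell).\tag{6}$$
For $K=1$ the vector $Bx$ is a positive multiple of $x$, and we are done. Now let $K\ge3$.

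*The eigenvalue.* Each vertex lies in $O(\ell)$ members of $\hat E$. Hence $\|B\|_\infty$, $\|B^\top\|_\infty$ and $\|B\|$ are $O(\ell)$. By (3), the two largest eigenvalues of $A$ are $\mu_i=\mu_i^*+O(\sqrt\ell)$, and all others are $O(\sqrt\ell)$ in absolute value.

The $2^K$ largest eigenvalues of $0\oplus A^{\otimes K}$ are therefore the $K$-fold products of $\mu_1$ and $\mu_2$. The smallest of these is $\mu_2^K$, which is simple and at distance $c\ell^K$ from the rest of the spectrum. By Weyl's inequality, the eigenvalue $\lambda$ chosen by the algorithm is simple and equals $\mu_2^K+O(\ell)$.

*The eigenvector.* Let $G$ be the inverse of $\lambda-A^{\otimes K}$ on the orthogonal complement of $x^{\otimes K}$, extended by zero. The eigenvector $(z,y)$ satisfies $\lambda z=By$ and $(\lambda-A^{\otimes K})y=B^\top z$. So for some scalar $\alpha$,
$$y=\alpha x^{\otimes K}+GB^\top z,\qquad\lambda z=\alpha Bx^{\otimes K}+BGB^\top z.\tag{7}$$

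*The last term of (7).* Let $\Xi\subset[n]^K$ index the nonzero columns of $B$. Each tuple in $\Xi$ lies inside a member of $\hat E$, so each vertex occurs in $O(\ell)$ of them. For any $n\times n$ matrices $G_1,\dots,G_K$ and any tuple $\mathbf i$, Cauchy–Schwarz gives
$$\sum_{\mathbf j\in\Xi}\prod_{s=1}^K|(G_s)_{i_sj_s}|\le\prod_{s\ge3}\|G_s\|\prod_{s=1}^2\Big(\sum_{\mathbf j\in\Xi}(G_s)_{i_sj_s}^2\Big)^{1/2}\le C\ell\prod_{s=1}^K\|G_s\|.\tag{8}$$

Let $\Pi_1,\Pi_2$ be the spectral projections of $A$ for $\mu_1,\mu_2$, and let $\Pi_0$ project onto the remaining eigenvectors. Then $G=\sum_\omega G_\omega$, summed over $\omega\in\{0,1,2\}^K$ other than $(2,\dots,2)$, where
$$G_\omega=\frac{\bigotimes_s\Pi_{\omega_s}}{\lambda-\prod_s\mu_{\omega_s}}\ \text{ if no }\omega_s\text{ is }0,\qquad G_\omega=\sum_{t\ge0}\lambda^{-t-1}\bigotimes_s(A^t\Pi_{\omega_s})\ \text{ otherwise.}$$
In the first case the denominator has absolute value at least $c\ell^K$. In the second, $\prod_s\|A^t\Pi_{\omega_s}\|\le(C\ell^{K-1/2})^t$. Applying (8) term by term yields $\|G_{\Xi\times\Xi}\|_\infty\le C\ell^{1-K}$. Therefore
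$$\lambda^{-1}\|BGB^\top\|_\infty\le C\ell^{3-2K}\le C\ell^{-3}.$$

If $\alpha$ were zero, (7) would force $z=0$ and $y=0$. So we may scale to $\alpha=\lambda$. Since $\|Bx^{\otimes K}\|_\infty\le C\ell$, (7) then gives $\|z-Bx^{\otimes K}\|_\infty=O(\ell^{-2})$. Together with (6), this proves the lemma. □

## 5 Limits of Local Matrices

### 5.1 Sketch of Proof

Assume $I_1<1$, and let $h=t_ms_1$ on patterns of length $m-1$. The expression (1) vanishes at $t=t_m$ and $|T|=1$. This has two consequences. First, $\mathrm{KL}(h)=I_1<1$, so planting $h$-stars barely changes the law of $H$. Second, the label of any single neighbour in such a star is uncorrelated with the label of the centre.

A separated eigenvector, evaluated at the centre, is approximately a sum of contributions from single neighbours. The coefficients depend only on the unlabelled shape of a ball, which is almost independent of the labels. So the eigenvector is uncorrelated with $\sigma$ on the planted centres.

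Put $k_0=\lceil\exp(\ell^{2/5})\rceil$. Let $\mathsf s_1,\mathsf s_2,\dots$ be independent $h$-stars with centres $v_1,v_2,\dots$. Set $H_0=H$ and $H_i=H_{i-1}\oplus\mathsf s_i$.

For an $r$-local rule $M$ and $\zeta\in[-1,1]$, let $\mathcal G(M,\zeta)$ be the set of hypergraphs for which $\|M\|\le1$, one simple eigenvalue lies within $\delta/4$ of $\zeta$, and all others are at distance at least $3\delta/4$ from $\zeta$.

**Lemma 5.1.** *Let $k$ be a fixed positive integer multiple of $k_0$. Outside an event of probability $o(1)$, the following holds. If $H_0,H_k\in\mathcal G(M,\zeta)$, and $x$ is the eigenvector of $M(H_k)$ with eigenvalue near $\zeta$ and norm $\sqrt n$, then*
$$\Big|\frac1k\sum_{i=1}^k\sigma_{v_i}x_{v_i}\Big|\le k^{-1/3}.$$

Its proof uses a standard branching-process approximation.

**Lemma 5.2.** *Let $j_1,\dots,j_N$ be distinct fixed vertices, with $N=O(\ell)$, and let $R'=O(\ell^{5/6})$. The joint law of the isomorphism types of the balls $\mathcal N_{R'}(j_i)$ in $H$ is within total variation $n^{-1+o(1)}$ of a law that does not depend on the choice of these vertices.*

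### 5.2 Proof

*Proof of Theorem 2.2.* Take $\zeta_1,\dots,\zeta_q$ in a finite $\delta/4$-net of $[-1,1]$. Let $\mathcal F$ be the set of hypergraphs in $\bigcap_s\mathcal G(M_s,\zeta_s)$ whose eigenvectors near the $\zeta_s$ violate the conclusion for some $\alpha_0,\dots,\alpha_q$. There are boundedly many choices of the $\zeta_s$, so it suffices to prove $\mathbb P(H\in\mathcal F)\to0$.

Let $k$ be a fixed multiple of $k_0$. If $H_0,H_k\in\mathcal F$, averaging the margin in $H_k$ over the planted centres gives
$$e^{-r}\le\Big|\frac1k\sum_i\sigma_{v_i}\Big|+\sum_{s=1}^q\Big|\frac1k\sum_i\sigma_{v_i}x^s_{v_i}\Big|.$$
By Chebyshev's inequality and Lemma 5.1, outside an event of probability $o(1)$ the right side is at most $(q+1)k^{-1/3}<e^{-r}$. Thus $\mathbb P(H_0,H_k\in\mathcal F)\to0$.

Planting is a Markov step and cannot increase total variation. By Lemma 3.3, for fixed $i$ the law of $H_{ik_0}$ is within $O(k_0n^{-c})=o(1)$ of the law of $H$. So the events $\{H_{ik_0}\in\mathcal F\}$ each have probability $\mathbb P(H\in\mathcal F)+o(1)$. By the Markov property, their pairwise intersections have probability $o(1)$. Bonferroni's inequality gives $N\,\mathbb P(H\in\mathcal F)\le1+o(1)$ for every fixed $N$. □

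*Proof of Lemma 5.2.* Explore the balls breadth first, counting the roots as already seen. When a vertex is processed, reveal all the unrevealed possible hyperedges containing it. Suppose at most $N(C\ell)^{R'+1}=n^{o(1)}$ vertices have been seen.

The chance that a new hyperedge contains a second seen vertex is at most $n^{-1+o(1)}$. For each $m$, the number of new $m$-hyperedges with all other vertices unseen is a sum of independent Bernoulli variables. Its mean is within $n^{-1+o(1)}$ of $\gamma_m\ell$, whichever vertices have been seen.

Replacing a Bernoulli variable of mean $p$ by a Poisson variable costs at most $p^2$ in total variation. So these counts can be coupled to independent $\mathrm{Poisson}(\gamma_m\ell)$ variables with error $n^{-1+o(1)}$. The Poisson counts produce more than $C\ell$ new vertices with probability at most $n^{-2}$. Summing over the $n^{o(1)}$ steps couples the balls to $N$ independent copies of one Poisson hypertree. □

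*Proof of Lemma 5.1.* By the Weierstrass theorem, there is a fixed polynomial $P_0:[-1,1]\to[0,1]$ that is at least $0.99$ for $|y-\zeta|\le\delta/4$ and at most $0.01$ for $|y-\zeta|\ge3\delta/4$. With $t=\lceil\sqrt\ell\rceil$, put
$$P(y)=\mathbb P\big(\mathrm{Bin}(t,P_0(y))\ge t/2\big).$$
This polynomial has degree $O(\sqrt\ell)$ and maps $[-1,1]$ into $[0,1]$. It is at least $1-e^{-\sqrt\ell}$ on the first set and at most $e^{-\sqrt\ell}$ on the second. Let $R=r\deg P=O(\ell^{5/6})$.

For a hypergraph $H'$ and a vertex $v$, let $M_{[v]}$ be the principal submatrix of $M(H')$ on the vertices within distance $R$ of $v$, padded with zeros. By locality,
$$Q(M(H'))\mathbf e_v=Q(M_{[v]})\mathbf e_v\quad\text{for every polynomial }Q\text{ with }\deg Q\le\deg P.\tag{9}$$
Define $\phi(H',v)=P(M_{[v]})\mathbf e_v$ if $\|M_{[v]}\|\le1$, and $\phi(H',v)=0$ otherwise. This vector has norm at most $1$. It is determined by $\mathcal N_{R+r}(v)$, compatibly with isomorphisms. It equals $P(M(H'))\mathbf e_v$ whenever $\|M(H')\|\le1$.

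Let $\mathcal E$ be the event that $H_0\in\mathcal G(M,\zeta)$ and that $H_0$ satisfies Lemma 3.5(i). On $\mathcal E$, let $(\lambda',x')$ be the eigenpair of $M'=M(H_0)$ near $\zeta$, with $\|x'\|=\sqrt n$. Off $\mathcal E$, set $x'=0$. For a star $\mathsf s$ with centre $v$, define
$$\xi(\mathsf s)=\sum_{j\ne v}\phi(H_0\oplus\mathsf s,v)_j\,x'_j .$$

Let $U(\mathsf s)$ be the set of vertices within $H_0$-distance $r$ of a vertex of $\mathsf s$, its centre included. By locality and symmetry, $M(H_0\oplus\mathsf s)-M'$ is supported on $U(\mathsf s)\times U(\mathsf s)$. A star contains any given vertex with probability at most $C\ell/n$. Therefore
$$\mathbb E\big[\|x'_{U(\mathsf s)}\|^2\mid H_0\big]\le(C\ell)^{r+1}=k^{o(1)}.\tag{10}$$

*Step 1: $\xi(\mathsf s_i)$ approximates $x_{v_i}$.* Assume $\mathcal E$ and $H_k\in\mathcal G(M,\zeta)$, and let $U=\bigcup_{i\le k}U(\mathsf s_i)$. Outside an event of probability $o(1)$, we have $\|x'_U\|\le k$ by (10), and distinct stars are at $H_0$-distance more than $R+r+1$. The second fact holds because $k$ and the sizes of these balls are $n^{o(1)}$.

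Let $\tilde x$ be $x'$ with its entries at $v_1,\dots,v_k$ set to zero. The separation of the stars gives
$$\big(P(M(H_k))\tilde x\big)_{v_i}=\xi(\mathsf s_i).$$
The matrix $M(H_k)-M'$ is supported on $U\times U$, so $\|(M(H_k)-\lambda')\tilde x\|\le4\|x'_U\|\le4k$. By the residual bound, $\tilde x=\alpha x+y$ with $y\perp x$ and $\|y\|\le8k/\delta$. Since $k=n^{o(1)}$, we have $|\alpha|\to1$. Writing $\lambda$ for the eigenvalue of $x$, we conclude that
$$\max_i|\xi(\mathsf s_i)-\alpha P(\lambda)x_{v_i}|\le8ke^{-\sqrt\ell}/\delta=o(1/k),\qquad|\alpha P(\lambda)|\to1.\tag{11}$$

*Step 2: the second moment.* Work on $\mathcal E$. Let $M''=M(H_0\oplus\mathsf s)$, and suppose $\phi=\phi(H_0\oplus\mathsf s,v)$ is nonzero. Write $P(y)=P(\lambda')+(y-\lambda')Q(y)$. Markov's inequality for polynomials gives $|Q|\le\max|P'|\le(\deg P)^2=O(\ell)$ on $[-1,1]$. We have
$$\langle\phi,x'\rangle=P(\lambda')x'_v+\big\langle(M''-M')Q(M'')\mathbf e_v,\ x'_{U(\mathsf s)}\big\rangle .$$
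By (9), both $Q(M'')\mathbf e_v$ and $M''Q(M'')\mathbf e_v$ have norm $O(\ell)$. Also $\|M'\|\le1$. Hence $|\xi(\mathsf s)|\le C\ell\|x'_{U(\mathsf s)}\|$, and (10) gives
$$\mathbb E[\xi(\mathsf s)^2\mid H_0]\le k^{o(1)}.\tag{12}$$

*Step 3: the mean.* We claim that
$$\mathbb E\,\big|\mathbb E[\sigma_v\xi(\mathsf s)\mid H_0]\big|\le n^{-1/2+o(1)}.\tag{13}$$

First replace the star by a Poisson version. Given $v$, let each ordered tuple $(j_1,\dots,j_{m-1})\in[n]^{m-1}$ occur with intensity $\ell(2/n)^{m-1}\rho(\tau)e^{-h(\tau)}$, where $\tau_i=\sigma_v\sigma_{j_i}$. Each possible hyperedge at $v$ then has intensity $1+O(1/n)$ times its probability in $\mathsf s$. Tuples that repeat a vertex or contain $v$ have total intensity $O(\ell/n)$. So the two versions can be coupled with error $n^{-1+o(1)}$.

Let $\nu$ record the number of tuples of each length. It is independent of $v$. Given $\nu$ and $v$, generate the tuples independently, and list all their entries as *leaves* $j_1,\dots,j_N$. Because (1) vanishes for $|T|=1$,
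$$\text{given }\nu,\text{ each single leaf }j_i\text{ is uniform on }[n]\text{ and independent of }v.\tag{14}$$

Let $\mathcal N^i$ be the ball $\mathcal N_{R+r}(j_i)$ in $H_0$. Attach disjoint copies of $\mathcal N^1,\dots,\mathcal N^N$ to the leaves of an abstract star with counts $\nu$, and evaluate $\phi$ at its centre. Let $\phi^i$ be the part of this vector on the $i$-th copy, viewed as a vector on $\mathcal N^i$. If $N>C\ell$, or if the glued hypergraph has more than $n$ vertices, set every $\phi^i=0$. Define
$$\xi^\circ=\sum_i\langle\phi^i,x'\rangle .$$

Given $H_0$ in $\mathcal E$, with probability at least $1-n^{-1+o(1)}$ the coupling holds, $N\le C\ell$, and the balls $\mathcal N^i$ are disjoint and avoid $v$. In that case $\xi^\circ=\xi(\mathsf s)$. By (14),
$$\mathbb E\big[\|x'_{\mathcal N^i}\|^2\mid H_0,\nu\big]\le n^{o(1)}.\tag{15}$$
So $\xi^\circ$, like $\xi(\mathsf s)$, has conditional second moment at most $n^{o(1)}$. By Cauchy–Schwarz, it suffices to prove (13) for $\xi^\circ$.

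Fix $\nu$ with $N\le C\ell$, fix $i$, and put $\bar\phi=\mathbb E[\sigma_v\phi^i\mid H_0,j_i]$. Keeping $j_i$, draw a conditionally independent copy of the centre and the other leaves. Call the new centre $\hat v$ and the resulting vector $\hat\phi^i$. Then
$$\mathbb E\|\bar\phi\|^2=\mathbb E\big[\sigma_v\sigma_{\hat v}\langle\phi^i,\hat\phi^i\rangle\big].$$
The inner product lies in $[-1,1]$ and depends only on the isomorphism types of $2N-1$ balls of $H_0$. Their roots are independent of $H_0$, and are distinct with probability at least $1-n^{-1+o(1)}$.

Condition on these roots and on $v,\hat v$, and average over $H_0$. By Lemma 5.2, for distinct roots the mean of the inner product is within $n^{-1+o(1)}$ of a number that does not depend on the conditioning. By (14), $\mathbb E\sigma_v\sigma_{\hat v}=0$. Hence $\mathbb E\|\bar\phi\|^2\le n^{-1+o(1)}$. With (15), this gives
$$\mathbb E\,\big|\mathbb E[\sigma_v\langle\phi^i,x'\rangle\mid H_0]\big|\le\mathbb E|\langle\bar\phi,x'_{\mathcal N^i}\rangle|\le n^{-1/2+o(1)}.$$
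Summing over $i$ and averaging over $\nu$ proves (13).

*Step 4: averaging.* Given $H_0$, the variables $\sigma_{v_i}\xi(\mathsf s_i)$ are independent and identically distributed. By (12), (13) and Chebyshev's inequality, w.h.p. their average has absolute value at most $k^{-2/5}$. The lemma now follows from (11). □

## 6 The Combinatorial Laplacian

When $J<1$, the second eigenvector of $L$ concentrates on vertices of small degree. These vertices then pass their sign to neighbours in the other community. Write $A=A^{\rm in}+A^{\rm out}$ for the parts of $A$ within and between the communities.

**Lemma 6.1.** *Suppose $J<1<\sum_m\gamma_m$. There are constants $d_*,\eta>0$ with $d_*+\eta<\beta$ such that, for $S=\{v:D_{vv}\le(d_*+\eta)\ell\}$, w.h.p.:*

*(i) $S\ne\emptyset$ and $\lambda_2(L)\le(d_*+\eta/2)\ell$;*

*(ii) $\sum_jA^{\rm out}_{vj}\ge\eta\ell$ for every $v\in S$;*

*(iii) $|S|\le n^{1-c}$, and every vertex has at most $C$ elements of $S$ within distance two.*

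*Proof of Theorem 2.3.* If $J>1$, then $D_{vv}-\lambda_2(L)>0$ by Lemma 3.1. Lemma 4.1 gives, uniformly in $v$,
$$(D_{vv}-\lambda_2(L))\,\sigma_vx_v=X_v(s_1)+o(\ell).$$
Apply Lemma 3.4(ii) to the optimal multiple of $s_1$. This gives success for $I>1$ and failure for $I<1$.

Now let $J<1$. If $\sum_m\gamma_m\le1$, then $\mathbb D_{GH}<1$, and every algorithm fails by the converse quoted in Section 1.3. Otherwise Lemma 6.1 applies. Suppose a unit eigenvector $u$ for $\lambda=\lambda_2(L)$ has $f_v:=\sigma_vu_v>0$ for all $v$. Since $A^{\rm out}\ne0$, we have $\lambda=u^\top Lu>0$, and so $u\perp\mathbb 1$.

The estimate (4) did not use $J>1$. It gives $\|(L-\beta\ell)\sigma\|\le C\sqrt{n\ell}$. As $\beta\ell-\lambda\ge c\ell$, it follows that $|\langle u,\sigma\rangle|\le C\sqrt{n/\ell}$. By (3), $\|(D-\lambda)u\|=\|Au\|\le C\sqrt\ell$. Off $S$ we have $D_{vv}-\lambda\ge\eta\ell/2$, so
$$\|f_{S^c}\|\le C/\sqrt\ell.\tag{16}$$

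Put $y=(A^{\rm out}f_S)_{S^c}$, which is nonnegative. By Lemma 6.1(ii), (iii) and (16),
$$\|y\|^2\ge\sum_{v\in S}f_v^2\sum_{j\notin S}(A^{\rm out}_{vj})^2\ge\eta\ell/2.\tag{17}$$
The eigenvector equation reads $(D-\lambda)f=(A^{\rm in}-A^{\rm out})f$, and its left side is positive off $S$. Therefore
$$\|y\|^2\le y^\top A^{\rm out}f\le y^\top A^{\rm in}f\le f_S^\top A^{\rm out}A^{\rm in}f_S+\|Ay\|\,\|f_{S^c}\|.$$

The matrix $A^{\rm out}A^{\rm in}$ has zero diagonal. By Lemmas 3.5(iii) and 6.1(iii), its restriction to $S\times S$ has bounded row and column sums. So the first term on the right is $O(1)$. The support of $y$ has size at most $C\ell n^{1-c}$, so (3) gives $\|Ay\|\le C\sqrt\ell\,\|y\|$. With (16) we obtain $\|y\|^2\le C+C\|y\|$, which contradicts (17). □

*Proof of Lemma 6.1.* Let $\psi(t)=\Psi(td)=\sum_m\gamma_m(1-e^{-(m-1)t})$. The function $\psi(t)-t\psi'(t)$ increases strictly from $0$ to $\sum_m\gamma_m$, and it equals $J$ where $\psi'(t)=\beta$. Let $t_*$ be the point where it equals $1$, and put $d_*=\psi'(t_*)$. Since $J<1$, we have $0<d_*<\beta$.

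(i) Lemma 3.4(i), with $t$ slightly below $t_*$, gives a vertex with $D_{vv}\le(d_*+\eta/3)\ell$. The vector $\mathbf e_v-\mathbb 1/n$ is orthogonal to $\mathbb 1$ and has Rayleigh quotient $D_{vv}/(1-1/n)$.

(ii) Let $g(\tau)=t_*d(\tau)+\#\{i:\tau_i=-1\}$. Then $\Psi(g)=\psi(t_*)+c_0=1+t_*d_*+c_0$ for a constant $c_0>0$. A vertex violating (ii) has $X_v(g)\le(t_*d_*+(t_*+1)\eta)\ell$. Choose $\eta<\min(\beta-d_*,\,c_0/(t_*+1))$. Then Lemma 3.2 and a union bound exclude such vertices.

(iii) By Lemma 3.2, $\mathbb P(D_{vv}\le\beta\ell)\le n^{-J+o(1)}$. Here $J>0$ because $\psi'(0)=\beta+\theta$. Markov's inequality now bounds $|S|$.

If $s$ vertices of $S$ lie within distance two of one vertex, they belong to a connected sub-hypergraph $F$ with at most $2s$ hyperedges. The expected number of connected sub-hypergraphs of this size is $O(n\ell^{2s})$.

For each of the $s$ vertices, count only the hyperedges that meet the vertex set of $F$ in that vertex alone. The resulting partial degrees are independent of each other and of the presence of $F$. The omitted hyperedges have total probability $O(\ell/n)$, so each partial degree is at most $\beta\ell$ with probability at most $n^{-J+o(1)}$. The overall probability is thus at most $n^{1-sJ+o(1)}$, which tends to zero for $s>1/J$. □

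## 7 Conclusion

We have located three spectral thresholds in the binary non-uniform HSBM. The combinatorial Laplacian has threshold $\min(I,J)=1$. Separated eigenvectors of local $n\times n$ matrices can recover the labels with a margin down to $I_1=1$ and no further, and in the uniform model this is the min-bisection threshold. One eigenvector of the matrix $\mathcal A_K$, computed from $A$, has threshold $I_K=1$. For $K\ge\bar m-2$ this is the information-theoretic limit.

Theorem 2.2 assumes symmetry, locality, a spectral gap and a very small margin, and we have not removed these assumptions. We also do not know whether $I_K$ is optimal among local matrices indexed by $K$-tuples when $K\ge3$. The corresponding question in [Li24] about semidefinite programming is not treated here.
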